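# BOOTSTRAP AND RANDOMIZATION TESTS OVER ARBITRARY CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

Tests of Kolmogorov-Smirnov type are studied with no restriction on the size of the class of sets in the supremum. It is shown that, on a large random sample, every countable class agrees up to a small fraction of points with a finite union of brackets that it shatters. This identifies the limits of the test statistic and of its critical values. Once the class fails to be Glivenko-Cantelli, the two-sample bootstrap test rejects a true hypothesis with probability tending to one, its critical value being too small by a factor that does not depend on the class. The randomization test survives unless the class shatters the whole sample. With equal sample sizes, it is exponentially consistent outside a hyperplane of alternatives. For all sample sizes outside a set of finite logarithmic measure, it is also asymptotically nonrandomized and locally unbiased. Neither the balance of the samples nor the exceptional set can be dispensed with.

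Key Words: bootstrap, randomization tests, Glivenko-Cantelli classes, shattering, de Finetti's theorem, local power, testing homogeneity.

## SECTION 1
## INTRODUCTION

The purpose of this paper is to determine how bootstrap and randomization tests behave when the class of sets defining the test statistic is very large. Romano (1987) proved that the two tests are consistent and asymptotically equivalent for a Vapnik-Cervonenkis class. He also observed that the class of all sets can make the statistic constant, so that the randomization test becomes a coin toss. What happens between these extremes? In particular, is either test of any use once the empirical measure no longer converges uniformly over the class, and do the two tests fail together?

Throughout, $S$ is a Polish space, $\mathcal V$ is any nonempty countable class of Borel sets, and $\alpha\in(0,1)$. We write $Pf$ for $\int f\,dP$. Most results are stated for the following problem.

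**Example 1, Testing Homogeneity.** The observations are independent, $X_1,\dots,X_m$ having law $P$ and $X_{m+1},\dots,X_n$ having law $Q$. The hypothesis is $P=Q$. Assume $m/n\to\lambda\in(0,1)$, and let $M=\lambda P+(1-\lambda)Q$ be the pooled law. For a vector $w$ of weights, put

$$D(w)=\sup_{V\in\mathcal V}\Big|\sum_{i=1}^n w_i1_V(X_i)\Big|.$$

For a set $I$ of $m$ indices, let $w^I_i=1/m$ on $I$ and $w_i^I=-1/(n-m)$ off $I$. The distance between the two empirical measures is $D_n=D(w^{\{1,\dots,m\}})$, and the test statistic is $T_n=n^{1/2}D_n$.

**1.1 Bootstrap Test.**

Draw samples of sizes $m$ and $n-m$ with replacement from the pooled data. If index $i$ is drawn $N_i$ and $N_i'$ times respectively, put $w_i^*=N_i/m-N_i'/(n-m)$. The bootstrap critical value $b_n(\alpha)$ is the upper $\alpha$ quantile of $n^{1/2}D(w^*)$ given the data, and the test rejects when $T_n>b_n(\alpha)$.

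**1.2 Randomization Test.**

Let $r_n(\alpha)$ be the upper $\alpha$ quantile of $n^{1/2}D(w^I)$ given the data, with $I$ uniformly distributed. The test function $\phi_n$ is 1 if $T_n>r_n(\alpha)$ and 0 if $T_n<r_n(\alpha)$. In case of equality it takes the value that makes the conditional level exactly $\alpha$. The $p$-value $p_n$ is the conditional probability that $D(w^I)\ge D_n$.

The main findings are as follows. The class and the pooled law determine a number $c\in[0,1]$, the largest probability of a region in which $\mathcal V$ is unconstrained. Glivenko-Cantelli classes have $c=0$, and the class of all sets has $c=1$ when there are no atoms. For every class,

$$n^{-1/2}r_n(\alpha)\to c,\qquad n^{-1/2}b_n(\alpha)\to\beta(\lambda)\,c, \tag{1.1}$$

where $\beta(\lambda)<1$ is explicit and $\beta(1/2)\approx0.6737$. Under the hypothesis $D_n\to c$, so the bootstrap test fails whenever $c>0$.

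We also find the limit of $D_n$ under every alternative. When $0<c<1$, it shows that the randomization test detects most alternatives if the samples are balanced, whereas its power can tend to zero if they are not. A second-order theory then gives the local power of the test, for almost all sample sizes but not for all.

The first-order results are in section 2, with examples in section 3. Section 4 treats fluctuations and local power, and the proofs are in section 5.

The closest earlier work concerns the failure of the uniform law of large numbers. Vapnik and Chervonenkis (1971) characterized this failure by a positive entropy rate, and Steele (1978) showed that the uniform discrepancy always converges to a constant. Talagrand (1987) proved that failure is witnessed by a set of positive probability whose samples are almost surely shattered. Vapnik (1998, Chapters 3 and 14-16) obtains such a set with probability equal to the entropy rate, and an analogous "corridor" for real functions. These theorems exhibit one shattered piece of the class. Proposition 2.1 shows that finitely many such pieces account for the whole class, which is what exact limits require. Its proof uses an idea familiar from graph limits: a limit object of a hereditary family may be altered freely wherever it is random (Lovász and Szegedy, 2010).

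On the testing side, Bickel (1969) and Romano (1987) treat Vapnik-Cervonenkis classes, and Præstgaard (1995) includes Donsker classes. Giné and Zinn (1990) characterize consistency of the bootstrap for the empirical process as a whole. Dobriban (2022) and Maillard and Saumard (2026) give sufficient conditions for randomization tests based on general statistics to be powerful. The condition obtained here is necessary and sufficient for an exponentially small $p$-value, and it can hold for signals far smaller than the null value of the statistic. Limit laws for a supremum of sums are classical under Donsker conditions (Shapiro, 1991). Beyond them, del Barrio and Loubes (2019) obtained a central limit theorem for transportation costs from the Efron-Stein inequality. We use their device in section 4, where no uniform law of large numbers is assumed.

## SECTION 2
## ASYMPTOTIC RESULTS

It costs nothing to begin with a countable class $\mathcal F$ of Borel functions from $S$ to $[-1,1]$. Let $\mu$ be a probability on $S$. A *bracket* $[l,u]$ is a pair of Borel functions with $l\le u$, identified up to null sets.

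Call the bracket *shattered* for $(\mathcal F,\mu)$ if, for every $k$ and $\mu^k$-almost every $(x_1,\dots,x_k)$, each vector $y$ with $y_i\in\{l(x_i),u(x_i)\}$ lies in the closure of

$$\{(f(x_1),\dots,f(x_k)):f\in\mathcal F\}.$$

For indicators of sets, a shattered bracket has the form $[1_A,1_B]$ with $A\subset B$. The definition then says that $\mathcal V$ can pick out all the sample points in $A$, none of those outside $B$, and any prescribed subset of those in $B-A$.

**Proposition 2.1.** *Let $X_1,X_2,\dots$ be i.i.d. $\mu$, and let $\varepsilon>0$. There are finitely many nonrandom shattered brackets $[l_j,u_j]$ such that, almost surely, for all large $n$,*

$$\sup_{f\in\mathcal F}\ \min_j\ \frac1n\sum_{i=1}^n \operatorname{dist}\big(f(X_i),[l_j(X_i),u_j(X_i)]\big)\le\varepsilon. \tag{2.1}$$

Define

$$c(\mu)=\max\ \mu(u-l),$$

the maximum being over shattered brackets. A bracket attaining it is called *widest*. In Example 1, also define

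$$\theta(P,Q)=\max\ \max\{Pu-Ql,\ Qu-Pl\}, \tag{2.2}$$

the outer maximum being over the brackets shattered for $(\mathcal V,M)$. Lemma 5.1 shows that these maxima are attained. Finally, for independent Poisson variables $N$ and $N'$ with means $\lambda$ and $1-\lambda$, put

$$\beta(\lambda)=E\Big(\frac N\lambda-\frac{N'}{1-\lambda}\Big)^+ .$$

Then $0<\beta(\lambda)<E(N/\lambda)=1$.

**Proposition 2.2.** *For every $\mathcal V$, $P$ and $Q$, almost surely $D_n\to\theta(P,Q)$ and (1.1) holds with $c=c(M)$.*

**Remark 2.1.** Since $\theta(P,P)=c(P)$, symmetrization shows that $c(P)=0$ exactly when $\mathcal V$ is Glivenko-Cantelli for $P$. Counting the subsets allowed by (2.1) shows that $\mathcal V$ picks out $2^{(c(P)+o(1))n}$ subsets of the sample. Thus $c(P)$ is the entropy rate, and the theorems of Talagrand and Vapnik for sets are recovered.

**Proposition 2.3.** *Write $\theta=\theta(P,Q)$ and $c=c(M)$.*

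*(i) If $\theta>c$, the power of the randomization test tends to 1 exponentially fast. If $\theta<c$, it tends to 0 exponentially fast.*

*(ii) If $\theta>c$, then $\limsup n^{-1}\log p_n<0$ almost surely. Otherwise $n^{-1}\log p_n\to0$ almost surely.*

*(iii) If $\lambda=1/2$, then $\theta\ge c$. The inequality is strict whenever some widest bracket $[1_A,1_B]$ satisfies*

$$P(A)+P(B)\ne Q(A)+Q(B). \tag{2.3}$$

*(iv) Let $\lambda\neq1/2$. Suppose the widest bracket $[1_A,1_B]$ for $M$ is unique, and that $A$, $B-A$ and $S-B$ all have positive $M$-probability. Then there are alternatives with pooled law $M$ for which $\theta<c$.*

**Remark 2.2.** If $0<c<1$, the function $1_A+1_B$ is not constant. Among the alternatives with pooled law $M$, those violating (2.3) therefore lie in a proper hyperplane. If $c=1$, then $D(w^I)=1$ for every $I$, and $\phi_n=\alpha$. We do not determine the limiting power at a fixed alternative with $\theta=c<1$.

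We now turn to the bootstrap. Let

$$\bar b_n(\alpha)=\frac1\alpha\int_0^\alpha b_n(a)\,da,\qquad \beta_n=E\sum_{i=1}^n(w_i^*)^+ .$$

Thus $\bar b_n(\alpha)$ is the mean of the upper $\alpha$ tail of the bootstrap distribution. The constant $\beta_n$ depends only on the sample sizes and tends to $\beta(\lambda)$.

**Proposition 2.4.** *(i) Suppose $P=Q$ and $\mathcal V$ is not Glivenko-Cantelli for $P$. Then $\Pr\{T_n>Kb_n(\alpha)\}$ tends to 1 if $K<1/\beta(\lambda)$ and to 0 if $K>1/\beta(\lambda)$. The same holds with $\bar b_n$ in place of $b_n$.*

*(ii) For every class, every pair of sample sizes and every data set, $r_n(\alpha)\le\bar b_n(\alpha)/\beta_n$. Hence the test that rejects when $T_n>\bar b_n(\alpha)/\beta_n$ always has level at most $\alpha$.*

**Remark 2.3.** For equal samples, $1/\beta_n\to1.484\ldots$. By (i), no smaller limiting factor works for any class that is not Glivenko-Cantelli. Part (ii) uses Jensen's inequality, a standard way of comparing resampling weights; see Arlot, Blanchard and Roquain (2010).

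## SECTION 3
## EXAMPLES

**Example 1, Testing Homogeneity, continued.** Let $\mathcal V$ be the convex polygons in the plane with rational vertices. They pick out the same subsets of a finite sample as the class of all convex sets. Suppose $M$ puts mass $c\in(0,1)$ uniformly on the unit circle, and that the rest of $M$ has an everywhere positive density. Let $A$ and $B$ be the open and closed unit discs. Taking convex hulls shows that $[1_A,1_B]$ is shattered.

This is the only widest bracket. Indeed, let $[1_{A'},1_{B'}]$ be shattered. Four points from a set of positive area have a positive chance that one lies inside the triangle of the others. So $B'-A'$ has area zero, and for a widest bracket it is the circle. A point of the open disc has a positive chance of lying in a triangle of points of the circle, which forces $A\subset A'$. A point outside $B$ and two points of the circle have a positive chance of enclosing a third point of the circle, which forces $A'\subset B$. These inclusions hold up to null sets.

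Consequently, when $P=Q=M$, the bootstrap test rejects with probability tending to one. With equal samples, the randomization test is consistent against every alternative with pooled law $M$ satisfying (2.3), however small. With $\lambda\ne1/2$, its power tends to zero against some alternatives, although $\mathcal V$ determines probabilities.

**Example 2, Testing Exchangeability.** Let $X_1,\dots,X_n$ be i.i.d. pairs with law $P$, and let $x'$ be the pair $x$ with its components interchanged. Put $f_V(x)=[1_V(x)-1_V(x')]/2$ and $D_n=\sup_V|n^{-1}\sum f_V(X_i)|$. The randomization test interchanges components at random. The bootstrap samples from the $2n$ points $X_i,X_i'$. In this example and the next, $r_n$ and $b_n$ are critical values for $n^{1/2}D_n$.

**Proposition 3.1.** *With brackets and $c(P)$ referring to the class $\{f_V\}$ and the law $P$, almost surely*

$$D_n\to\tfrac12\max\big[P(u-l)+|P(u+l)|\big],$$

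$$n^{-1/2}r_n(\alpha)\to\tfrac12c(P),\qquad n^{-1/2}b_n(\alpha)\to\tfrac12\beta(1/2)\,c(P).$$

To first order, this problem behaves like the balanced two-sample problem.

**Example 3, Testing Independence.** Let $P$ be a law on $S_1\times S_2$ with marginals $P_1$ and $P_2$. Let $D_n$ be the largest absolute sample covariance between $1_{V_1}$ and $1_{V_2}$, over countable classes $\mathcal V_1$ and $\mathcal V_2$. The randomization test permutes the second components. Define

$$\Gamma(P)=\sup|\operatorname{Cov}(J_1,J_2)|.$$

The supremum is over all brackets $[l_j,u_j]$ shattered for $(\mathcal V_j,P_j)$, and all random vectors $(Y_1,Y_2,J_1,J_2)$ such that $(Y_1,Y_2)$ has law $P$ and $J_j\in\{l_j(Y_j),u_j(Y_j)\}$.

**Proposition 3.2.** *Almost surely $D_n\to\Gamma(P)$ and $n^{-1/2}r_n(\alpha)\to\Gamma(P_1\times P_2)$. The power of the randomization test therefore tends to 1 if the first limit is the larger, and to 0 if it is the smaller.*

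## SECTION 4
## FLUCTUATIONS AND LOCAL POWER

Local power depends on the fluctuations of the statistic. We first describe these for a general supremum. Let $Z_1,Z_2,\dots$ be i.i.d. $\mu$, let $\mathcal F$ be as in section 2, and put

$$S_k=\sup_{f\in\mathcal F}\sum_{i=1}^kf(Z_i),\qquad \xi_k=\frac{S_k-ES_k}{\sqrt k},\qquad G_k(\varphi)=\frac1{\sqrt k}\sum_{i=1}^k[\varphi(Z_i)-\mu\varphi].$$

By Proposition 2.1, $S_k/k$ tends to the maximum of $\mu u$ over shattered brackets. Let $\mathcal U$ be the set of upper functions $u$ attaining this maximum. They need not belong to $\mathcal F$ or to its closure in $L_2(\mu)$.

Let $G$ be the $\mu$-Brownian bridge indexed by bounded functions, and write $G+h$ for the process $\varphi\mapsto G(\varphi)+\mu(h\varphi)$. Convergence of processes will mean convergence of finite-dimensional distributions. Call a set $\mathcal N$ of positive integers *large* if

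$$\sum_{k\notin\mathcal N}1/k<\infty .$$

A large set has density one.

**Proposition 4.1.** *For every $\mathcal F$ and $\mu$ there is a large set $\mathcal N$ with the following properties.*

*(i) Every infinite subset of $\mathcal N$ contains a sequence along which $(\xi_k,G_k)$ converges in law to $(\Psi(G),G)$ for some measurable function $\Psi$. There is a random element $U$ of $\mathcal U$, defined jointly with $G$, such that for each bounded $h$ with $\mu h=0$,*

$$\Psi(G+h)\ge\Psi(G)+\mu(hU)\quad\text{almost surely}. \tag{4.1}$$

*(ii) If $\mathcal U$ has a single element $u$, then $E[\xi_k-G_k(u)]^2\to0$ along $\mathcal N$. In particular, $\xi_k$ is asymptotically normal along $\mathcal N$.*

Thus the fluctuations are those of a convex function of the Brownian bridge, whatever the size of the class.

Return to Example 1 with $m=n-m=k$. For bounded $h$ with $Ph=0$, let $\pi_k(h)$ be the power of the randomization test when the two samples have densities $1+h/\sqrt k$ and $1-h/\sqrt k$ with respect to $P$. The *midpoint* of a bracket is $g=(l+u)/2$.

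**Proposition 4.2.** *Suppose $0<c(P)<1$. There is a large set $\mathcal N$, not depending on $h$, such that the following hold as $k\to\infty$ in $\mathcal N$.*

*(i) When both samples come from $P$, $\Pr\{T_n=r_n(\alpha)\}\to0$.*

*(ii) $\liminf\pi_k(h)\ge\alpha$ for every $h$.*

*(iii) If $P(hg)\ne0$ for the midpoint $g$ of every widest bracket, then $\lim_{t\to\infty}\liminf_k\pi_k(th)=1$.*

*(iv) Suppose the widest bracket is unique, with midpoint $g$, and let $\sigma^2=\operatorname{Var}_Pg$. Then $\phi_n$ differs by $o_P(1)$ from the indicator of*

$$\Big|\sum_{i=1}^k[g(X_i)-g(X_{k+i})]\Big|>\sigma z_{\alpha/2}\sqrt{2k},$$

*where $z_{\alpha/2}$ is the upper normal quantile. Hence $\pi_k(h)\to\Pr\{|Z+\sqrt2P(hg)/\sigma|>z_{\alpha/2}\}$ for a standard normal $Z$.*

**Remark 4.1.** In the example of convex sets, the test is therefore locally a comparison of mean scores. A point scores 1 inside the circle, 1/2 on it and 0 outside it.

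**Remark 4.2.** The condition of Hoeffding (1952), on which Romano's analysis rests, fails in case (iv) even after centering. By (5.9) below, all relabelings share a nondegenerate Gaussian term, which comes from the number of pooled observations in $B-A$. The randomization test cancels this term by conditioning.

The exceptional sample sizes do occur, and can fill intervals of any summable relative lengths.

**Proposition 4.3.** *Let $\gamma_j>0$ be summable, and let $P$ be uniform on $[0,1]$. There are a countable class with $0<c(P)<1$ and integers $k_j\to\infty$ such that, under $P$,*

$$\Pr\{T_n=r_n(\alpha)\}\to1\quad\text{and}\quad\phi_n\to\alpha\ \text{ in probability}$$

*as $k\to\infty$ in $\bigcup_j[k_j,(1+\gamma_j)k_j]$. Along these sample sizes $\pi_k(h)\to\alpha$ for every $h$.*

## SECTION 5
## PROOFS

The bounded differences and Efron-Stein inequalities are used in the forms given by Boucheron, Lugosi and Massart (2013).

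Call a function $\rho(x,y)$ on $S^k\times[-1,1]^k$ *admissible* if it is bounded, measurable in $x$ and continuous in $y$. If laws with the common first marginal $\mu^k$ converge weakly, then their integrals of an admissible function converge. Indeed, apply Lusin's theorem to the map $x\mapsto\rho(x,\cdot)$ into $C([-1,1]^k)$, and then Tietze's theorem. This gives a continuous function with the same bound as $\rho$, which agrees with $\rho$ for $x$ outside a set of arbitrarily small probability.

Since $\mathcal F$ is countable, the function

$$d_k(x,y)=\inf_{f\in\mathcal F}\max_{i\le k}|f(x_i)-y_i|$$

is admissible. Let $\mathcal K$ be the set of laws $\nu$ on $S\times[-1,1]$ with first marginal $\mu$ such that $\int d_k\,d\nu^k=0$ for all $k$. This set is tight and closed, hence compact.

For $\nu\in\mathcal K$, let $l_\nu(x)$ and $u_\nu(x)$ be the smallest and largest points in the support of the conditional law $\nu_x$. For almost every $x\in S^k$, the continuous function $d_k(x,\cdot)$ vanishes on the product of the supports of the $\nu_{x_i}$. Hence $[l_\nu,u_\nu]$ is shattered.

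**Lemma 5.1.** *Any sequence of shattered brackets has a subsequence whose endpoints converge weakly in $L_2(\mu)$ to functions $l\le u$, with $[l,u]$ contained in a shattered bracket. In particular, the maxima in sections 2-4 are attained, and if the widths tend to $c(\mu)$, then $[l,u]$ is a widest bracket.*

**Proof of Lemma 5.1.** Let $\nu_j^-$ and $\nu_j^+$ be the laws of $(X,l_j(X))$ and $(X,u_j(X))$, where $X$ has law $\mu$. Their average lies in $\mathcal K$. Pass to weak limits $\nu^-$ and $\nu^+$, and let $l$ and $u$ be the corresponding conditional means of $y$ given $x$. Integrating $\varphi(x)y$ for bounded $\varphi$ shows that these are the weak limits of $l_j$ and $u_j$. The law $\nu=(\nu^-+\nu^+)/2$ lies in $\mathcal K$, and $l_\nu\le l\le u\le u_\nu$. ∎

**Lemma 5.2.** *Let $X_1,X_2,\dots$ be i.i.d. $\mu$, and let $f_n\in\mathcal F$ be chosen as a symmetric measurable function of $X_1,\dots,X_n$. Every sequence of $n$ tending to infinity has a subsequence for which there is a random $\nu\in\mathcal K$ with*

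$$E\rho\big(X_1,\dots,X_k,f_n(X_1),\dots,f_n(X_k)\big)\to E\int\rho\,d\nu^k \tag{5.1}$$

*for all $k$ and all admissible $\rho$. For admissible $\rho_1,\dots,\rho_J$ on $S\times[-1,1]$, the averages $n^{-1}\sum_i\rho_j(X_i,f_n(X_i))$ converge jointly in law to the integrals $\int\rho_j\,d\nu$.*

**Proof of Lemma 5.2.** The pairs $(X_i,f_n(X_i))$, $i\le n$, are exchangeable. By tightness, along a subsequence their finite-dimensional laws converge to those of an infinite exchangeable sequence. De Finetti's theorem supplies a random directing measure $\nu$, and (5.1) follows. The first marginal of $\nu$ is almost surely $\mu$, because the first coordinates are i.i.d. $\mu$. Taking $\rho=d_k$ makes the left side of (5.1) zero, so $\nu\in\mathcal K$ almost surely. Finally, (5.1) applied to products gives convergence of all joint moments of the bounded averages. ∎

**Proof of Proposition 2.1.** For $\nu\in\mathcal K$, put $\rho_\nu(x,y)=\operatorname{dist}(y,[l_\nu(x),u_\nu(x)])$. This function is admissible and has $\nu$-integral zero. The relatively open sets $\{\nu':\int\rho_\nu\,d\nu'<\varepsilon/2\}$ therefore cover $\mathcal K$. Choose a finite subcover, with brackets $[l_j,u_j]$ and functions $\rho_j$.

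Let $Y_n$ be the left side of (2.1), and let $f_n$ be the first member of $\mathcal F$ that comes within $1/n$ of the supremum. Apply Lemma 5.2 to a sequence along which $EY_n$ tends to its upper limit. This gives

$$\limsup EY_n=E\min_j\int\rho_j\,d\nu\le\varepsilon/2 .$$

Changing one observation changes $Y_n$ by at most $2/n$. The bounded differences inequality and the Borel-Cantelli lemma complete the proof. ∎

**Proof of Proposition 2.2.** Take the brackets of Proposition 2.1 for $(\mathcal V,M)$, and add to them brackets attaining $c(M)$ and $\theta(P,Q)$. The pooled sample can be coupled with an i.i.d. sample from $M$ so that, up to order, they differ in $o(n)$ points on average. Hence $\limsup EY_n\le\varepsilon/2$ for the pooled sample too, and (2.1) follows for it in the same way. Its law is absolutely continuous with respect to $M^n$, so the shattering property applies to it as well.

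Put

$$\Lambda(w)=\max_j\max_{\pm}\sum_i\big[(\pm w_i)^+u_j(X_i)-(\pm w_i)^-l_j(X_i)\big].$$

Almost surely, for all large $n$ and simultaneously for all $w$,

$$0\le D(w)-\Lambda(w)\le\Big(n\varepsilon\sum_iw_i^2\Big)^{1/2}. \tag{5.2}$$

The first inequality is the shattering property. The second follows from (2.1) and the Cauchy-Schwarz inequality. For observed, relabeled and bootstrap weights alike, $nE\sum w_i^2\le n/m+n/(n-m)$, which is bounded.

It remains to evaluate the finitely many sums in $\Lambda$. For the observed weights they tend almost surely to $Pu_j-Ql_j$ and $Qu_j-Pl_j$. Let $\hat M_n$ be the pooled empirical measure. For $w^I$, each sum has conditional mean $\hat M_n(u_j-l_j)$ and conditional variance $O(1/n)$.

For $w^*$, we have $E(w_i^*)^+=E(w_i^*)^-=\beta_n/n$, so the conditional mean is $\beta_n\hat M_n(u_j-l_j)$. The conditional variance is again $O(1/n)$, since changing one draw changes the sum by $O(1/n)$. The Poisson limit for $(N_1,N_1')$, whose second moments are bounded, gives $\beta_n\to\beta(\lambda)$.

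Now let $\varepsilon\to0$ through a sequence. Almost surely, $D_n\to\theta(P,Q)$, while $D(w^I)\to c(M)$ and $D(w^*)\to\beta(\lambda)c(M)$ in conditional $L_1$. This gives (1.1), and also $n^{-1/2}\bar b_n(\alpha)\to\beta(\lambda)c(M)$. ∎

**Proof of Proposition 2.3.** (i) Changing one observation changes every $D(w^I)$ by $O(1/n)$. So $D_n-n^{-1/2}r_n(\alpha)$ has differences bounded by $O(1/n)$, and its mean tends to $\theta-c$. Apply the bounded differences inequality.

For the other parts, put $\Delta=P-Q$. Then $P=M+(1-\lambda)\Delta$ and $Q=M-\lambda\Delta$, so that

$$\theta=\max\Big[M(u-l)+\max\big\{(1-\lambda)\Delta u+\lambda\Delta l,\ -\lambda\Delta u-(1-\lambda)\Delta l\big\}\Big]. \tag{5.3}$$

(ii) If $\theta>c$, use (5.2) with small $\varepsilon$. Hoeffding's (1963) inequality for sampling without replacement, applied to each sum in $\Lambda(w^I)$, shows that $p_n$ is exponentially small.

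Suppose $\theta\le c$. If $c=1$, or if every $V$ has $M(V)\in\{0,1\}$, then $p_n=1$. Otherwise there is a widest bracket $[1_A,1_B]$ for which $v=(1-\lambda)1_B+\lambda1_A$ is not constant. Any widest bracket will do if $c>0$, and one of the form $[1_V,1_V]$ will do if $c=0$.

For small $t>0$, let $P_t$ and $Q_t$ have $M$-densities $1+t(1-\lambda)(v-Mv)$ and $1-t\lambda(v-Mv)$. Then

$$P_t(B)-Q_t(A)=c+t\operatorname{Var}_Mv>\theta .$$

Classify the relabeled observations by sample and by the cells $A$, $B-A$ and $S-B$. Choose tables with the observed margins whose row frequencies tend to those of $P_t$ and $Q_t$. For large $n$, every $I$ giving such a table has $D(w^I)>D_n$. By Stirling's formula, the table has probability $\exp\{-n(\kappa_t+o(1))\}$, where $\kappa_t\to0$ as $t\to0$. Hence $n^{-1}\log p_n\to0$.

(iii) When $\lambda=1/2$, the inner maximum in (5.3) is $|\Delta(u+l)|/2$. Evaluate at a widest bracket.

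(iv) Choose a signed measure $\Delta_0$ of total mass zero, with bounded $M$-density, such that $\Delta_0(B)=-\Delta_0(A)=1/(2\lambda-1)$. At the widest bracket, both linear forms in (5.3) equal $-1$ for $\Delta_0$. For small $t>0$, the choice $\Delta=t\Delta_0$ defines an alternative with pooled law $M$.

Suppose $\theta\ge c$ along a sequence $t\downarrow0$. The maximizing brackets in (5.3) then have widths tending to $c$. By Lemma 5.1, a subsequence of them converges weakly to the widest bracket. Along it both forms are eventually below $-t/2$, which gives $\theta<c$, a contradiction. ∎

**Proof of Proposition 2.4.** Part (i) follows from Proposition 2.2, the last line of its proof, and Remark 2.1.

For (ii), note that at most $m$ coordinates of $w^*$ are positive and at most $n-m$ are negative. Given $w^*$, choose $I$ uniformly among the $m$-sets that contain all the positive coordinates and no negative one. By symmetry, $I$ is uniformly distributed. Symmetry and $\sum w_i^*=0$ also give $E(w^*\mid I)=\beta_nw^I$. With the data fixed, Jensen's inequality yields

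$$\beta_nD(w^I)\le E[D(w^*)\mid I].$$

Let $\chi(I)$ be the randomization test function evaluated at the labeling $I$. It has mean $\alpha$, and it vanishes when $n^{1/2}D(w^I)<r_n(\alpha)$. Hence

$$\alpha\beta_nr_n(\alpha)\le n^{1/2}E[\chi D(w^*)]\le\alpha\bar b_n(\alpha).$$

The last inequality holds for any $[0,1]$-valued $\chi$ of mean $\alpha$. ∎

**Proof of Proposition 3.1.** Inequality (5.2) holds with $f_V$ in place of $1_V$. The observed weights are $1/n$, and $\max\{Pu,-Pl\}=[P(u-l)+|P(u+l)|]/2$. The randomization weights are independent signs divided by $n$. The bootstrap weights are $(N_i-N_i')/n$, where $N_i$ and $N_i'$ count the draws of $X_i$ and $X_i'$. In these last two cases the weights have mean zero, and $E\sum w_i^+$ tends to $1/2$ and to $\beta(1/2)/2$ respectively. Conclude as for Proposition 2.2. ∎

**Proof of Proposition 3.2.** Apply Proposition 2.1 to each marginal, adding any prescribed shattered brackets to the two lists. On the sample, a pair of indicators can be moved into a listed pair of brackets by changing at most $2\varepsilon n$ values. This changes the sample covariance by at most $4\varepsilon$. Conversely, all indicator values within a pair of brackets are realized. Both statements hold for every permutation of the second components.

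A pair of brackets defines a $3\times3$ table. For a law $p$ on this table, let $\gamma(p)$ be the largest absolute covariance of indicators, possibly randomized, that respect the brackets. Coupling shows that $\gamma$ is Lipschitz in total variation. Rounding shows that the largest absolute sample covariance within the brackets is $\gamma(\hat p)+O(1/n)$, where $\hat p$ is the empirical table.

The observed table converges almost surely to the table of $P$. The permuted table has the product of its margins as conditional mean, and its entries have conditional variance $O(1/n)$. Maximize over the listed pairs and let $\varepsilon\to0$. ∎

**Proof of Proposition 4.1.**

*Step 1. Choice of $\mathcal N$.* Averaging over subsamples shows that $e_k=ES_k/k$ is nonincreasing. Its limit is $e=\max\mu u$. Put

$$s_k=\sup_{t\ge1}\frac kt(e_k-e_{k+t}).$$

Fix $\eta>0$ and $k_0$. Working from the left, cover $\{k\ge k_0:s_k>\eta\}$ by disjoint intervals $[k,k+t)$ with $t/k<(e_k-e_{k+t})/\eta$. The sum of reciprocals over this set is then at most $(e_{k_0}-e)/\eta$. Choose $k_j$ with $e_{k_j}-e\le4^{-j}$, and let $\mathcal N$ be the complement of $\bigcup_j\{k\ge k_j:s_k>2^{-j}\}$. Then $\mathcal N$ is large and $s_k\to0$ along it. From now on $k\in\mathcal N$.

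Let $f_k$ be the first member of $\mathcal F$ whose sum comes within $1/k$ of $S_k$. By exchangeability,

$$R_{k,t}=S_k-\sum_{i\le k}f_{k+t}(Z_i)\quad\text{satisfies}\quad R_{k,t}\ge0,\quad ER_{k,t}\le ts_k+1/k. \tag{5.4}$$

If $\nu$ is a limit obtained from the $f_k$ by Lemma 5.2, then $E\int y\,d\nu=e$, while $\int y\,d\nu\le\mu u_\nu\le e$. So almost surely $\nu$ is the law of $(Z,u_\nu(Z))$, and $u_\nu\in\mathcal U$. We call $u_\nu$ a *limiting maximizer*.

*Step 2. Reduction to cell counts.* Let $\mathcal P_d$ be increasing finite partitions generating the Borel sets, with null cells ignored. Let $G_k^d$ and $G^d$ be the vectors of values of $G_k$ and $G$ on the cells of $\mathcal P_d$. The conditional mean of $\xi_k$, given the cell of each observation, has the form $\psi_{d,k}(G_k^d)$.

Moving one observation to another cell changes $S_k$ by at most 2. So $\psi_{d,k}$ is 1-Lipschitz for the $\ell_1$ norm, and it extends as such to the hyperplane of vectors with sum zero. Its value at the origin is bounded in $k$, since $E\xi_k=0$. Pass to a subsequence along which $\psi_{d,k}\to\psi_d$ locally uniformly for every $d$.

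Now take $k+1$ observations, and let $S^{(i)}$ be the supremum with $Z_i$ omitted. By (5.4) with $t=1$,

$$E\big|S^{(2)}-S^{(1)}-f_{k+1}(Z_1)+f_{k+1}(Z_2)\big|\to0. \tag{5.5}$$

Let $q_d(z,z')=1/\mu(C)$ if $z$ and $z'$ lie in the same cell $C$, and let $q_d=0$ otherwise. Apply the Efron-Stein inequality conditionally on the cells, resampling each observation within its cell. Since $|S^{(2)}-S^{(1)}|\le2$, we get

$$E[\xi_k-\psi_{d,k}(G_k^d)]^2\le E\big[q_d(Z_1,Z_2)\,|S^{(2)}-S^{(1)}|\big].$$

Pass to a subsequence along which $f_{k+1}$ has a limiting maximizer $U_0$. By (5.5) and (5.1), the right side tends to

$$\eta_d=E\iint q_d(z,z')|U_0(z)-U_0(z')|\,d\mu(z)\,d\mu(z').$$

This is at most $2E\,\mu|U_0-E_\mu(U_0\mid\mathcal P_d)|$, so $\eta_d\to0$ by martingale convergence. Since $G_k^d$ has bounded fourth moments, it follows that

$$\limsup_kE[\xi_k-\psi_d(G_k^d)]^2\le\eta_d . \tag{5.6}$$

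Also $E\xi_k^2\le1$, by the Efron-Stein inequality. Thus $(\xi_k,G_k)$ converges to a pair $(\xi,G)$ with $\psi_d(G^d)=E(\xi\mid G^d)$. This martingale converges almost surely to $\xi$. So $\xi=\Psi(G)$, where $\Psi=\limsup_d\psi_d$.

*Step 3. Proof of (4.1).* Put $L=\min(k^{1/8},s_k^{-1/2})$, $t=\lceil L\sqrt k\rceil$ and $K=k+t$. Then $L\to\infty$, and (5.4) gives $R_{k,t}=o_P(\sqrt k)$. Let

$$A_k(h)=K^{-1}\sum_{i\le K}h(Z_i)f_K(Z_i).$$

By Lemma 5.2 and tightness, along a further subsequence $A_k(h)$ converges jointly with $G_k$ to $\mu(hU)$, where $U$ is a limiting maximizer. This is arranged first for all indicators of cells, and it extends to bounded $h$ by approximation in $L_1(\mu)$.

Fix $h$. Delete each member of the infinite sequence $Z_1,Z_2,\dots$ independently, with probability $(L-h(Z_i))/\sqrt k$. The first $k$ survivors $Z_1',\dots,Z_k'$ are i.i.d. with $\mu$-density $1+h/(\sqrt k-L)$. Their likelihood ratio with respect to $\mu^k$ has a bounded second moment. Let $\xi_k'$ and $G_k'$ be the functions $\xi_k$ and $G_k$ evaluated at these survivors, with the centering unchanged. By (5.6) and the Cauchy-Schwarz inequality,

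$$\limsup_kE|\xi_k'-\psi_d((G_k')^d)|\le C_h\eta_d^{1/2}. \tag{5.7}$$

The number of survivors among $Z_1,\dots,Z_K$ has mean $k+O(L^2)$ and variance $O(t)$, so it is $k+o_P(\sqrt k)$. Let $\varphi$ be either a fixed bounded function or $f_K$. Conditioning on the $Z_i$ gives

$$\sum_{i\le k}\varphi(Z_i')=\sum_{i\le K}\Big(1-\frac{L-h(Z_i)}{\sqrt k}\Big)\varphi(Z_i)+o_P(\sqrt k).$$

The last $t$ of the $K$ values $\varphi(Z_i)$ form a sample without replacement from all $K$. Since $k/K=1-L/\sqrt k+O(L^2/k)$, we also have

$$\sum_{i\le k}\varphi(Z_i)=\Big(1-\frac L{\sqrt k}\Big)\sum_{i\le K}\varphi(Z_i)+o_P(\sqrt k).$$

Subtract the two displays. For fixed $\varphi$ the result is $G_k'(\varphi)=G_k(\varphi)+\mu(h\varphi)+o_P(1)$. For $\varphi=f_K$, the bound on $R_{k,t}$ gives

$$\xi_k'\ge\xi_k+A_k(h)-o_P(1).$$

Using (5.6) and (5.7), and letting $k\to\infty$, we obtain

$$E\min\Big\{1,\big[\psi_d((G+h)^d)-\psi_d(G^d)-\mu(hU)\big]^-\Big\}\le(1+C_h)\eta_d^{1/2}.$$

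The laws of $G$ and $G+h$ are equivalent, so (4.1) follows as $d\to\infty$.

We record one consequence for later use:

$$\text{each }\psi_d\text{ is convex.} \tag{5.8}$$

Indeed, let $h$ be centered and constant on the cells of $\mathcal P_d$. Adding (4.1) for $h$ and $-h$ gives $\Psi(G+h)+\Psi(G-h)\ge2\Psi(G)$. These shifts leave unchanged the component of $G$ that is independent of $G^d$. Conditioning on $G^d$ therefore gives the same inequality for $\psi_d$. The shifts exhaust the hyperplane, and $\psi_d$ is continuous, so (5.8) holds.

*Step 4. Proof of (ii).* Every limiting maximizer equals $u$, so $E|f_{k+1}(Z_1)-u(Z_1)|\to0$ by (5.1). The Efron-Stein inequality gives

$$E[\xi_k-G_k(u)]^2\le\tfrac12E\big[S^{(2)}-S^{(1)}-u(Z_1)+u(Z_2)\big]^2.$$

The variable in brackets is bounded, and it tends to zero in mean by (5.5). ∎

**Proof of Proposition 4.2.** Put $Z_i=(X_i,X_{k+i})$ and $\mu=P\times P$. Apply Proposition 4.1 to the class of functions $\pm[1_V(x)-1_V(y)]$, for which $S_k=kD_n$. Apply it also to the class with the plus sign only, and let $\mathcal N$ be the intersection of the two large sets. It suffices to work along a subsequence constructed as in the preceding proof for the first class, using product partitions $\mathcal P_d\times\mathcal P_d$.

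*Step 1. The maximizers.* We claim that every $v\in\mathcal U$ equals $u(x)-l(y)$ or $u(y)-l(x)$ for a widest bracket $[l,u]$ of $(\mathcal V,P)$.

By Proposition 2.2, $\mu v=c(P)$. Almost surely, $v$ agrees on each finite sample of pairs with some $\pm[1_V(x)-1_V(y)]$. Fix $\varepsilon$. For infinitely many $k$, the same sign and the same bracket in (2.1) serve. Suppose the sign is plus, and put $v_j(x,y)=u_j(x)-l_j(y)$. The strong law gives $\mu(v-v_j)^+\le2\varepsilon$. Since $\mu v_j\le\mu v$, it follows that $\mu|v-v_j|\le4\varepsilon$. The minus sign is symmetric. Letting $\varepsilon\to0$ and using Lemma 5.1 proves the claim. For the class with the plus sign only, just the first form occurs.

Write $\tilde h(x,y)=h(x)-h(y)$. For $v$ as above, with midpoint $g$, we have $\mu(\tilde hv)=\pm2P(hg)$. Moreover, $g$ is not constant, because it equals $1/2$ with probability $c(P)\in(0,1)$.

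*Step 2. Absence of atoms.* Let $G^{(1)}$ and $G^{(2)}$ be the two marginal processes of $G$. Put

$$H=(G^{(1)}+G^{(2)})/\sqrt2,\qquad W=(G^{(1)}-G^{(2)})/\sqrt2 .$$

These are independent $P$-Brownian bridges. The statistic is unchanged by permuting either sample, or by interchanging the two samples. So $\psi_{d,k}$ is a symmetric Lipschitz function of the two vectors of marginal counts. We may therefore write $\psi_d(H,W)$ and $\Psi(H,W)$, both even in $W$. The shift by $\tilde h$ fixes $H$ and replaces $W$ by $W+\sqrt2h$.

Let $\mathcal H$ be the countable family of centered indicators of cells and their negatives. By Step 1 and (4.1), almost surely there is an $h\in\mathcal H$ such that

$$\Psi(H,W+h/j)>\Psi(H,W)\quad\text{for all integers }j\ge1 .$$

Fix $H$ so that this holds for almost every $W$, and suppose $\Psi(H,\cdot)$ is constant on a set of positive probability. Then some subset $E_0$ of positive probability and some $h$ satisfy $\Pr\{W\in E_0,\ W+h/j\in E_0\}=0$ for all $j$. But this probability tends to $\Pr\{W\in E_0\}$, since Cameron-Martin translations act continuously in probability on measurable functions. Hence the conditional law of $\Psi$ given $H$ almost surely has no atoms. Let $q(H)$ be its upper $\alpha$ quantile.

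*Step 3. The limiting test.* Take $J$ independent random permutations of the data. Each permuted data set has the same law as the original, so it satisfies (5.6). The pooled cell counts are common to all of them. By the central limit theorem for the multivariate hypergeometric law, the original and permuted values of $\xi_k$ converge, jointly with $G_k$, to

$$\Psi(H,W),\ \Psi(H,W_1),\ \dots,\ \Psi(H,W_J),$$

where the $W_j$ are independent copies of $W$, independent of $G$. By Step 2, these values are almost surely distinct.

The $p$-value $p_n$, and its version $p_n'$ defined with strict inequality, are within $J^{-1/2}$ in $L_2$ of the corresponding proportions among the $J$ permutations. Let $k$ and then $J$ tend to infinity. Both $p$-values converge, jointly with $G_k$, to

$$p=\Pr\{\Psi(H,W_1)\ge\Psi(H,W)\mid H,W\},$$

which is uniformly distributed. The event $T_n=r_n(\alpha)$ requires $p_n'\le\alpha\le p_n$, so (i) holds. It also follows that $\phi_n$ converges, jointly with $G_k$, to the indicator of $\Psi(H,W)>q(H)$. By Le Cam's third lemma,

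$$\pi_k(h)\to\Pr\{\Psi(H,W+\sqrt2h)>q(H)\}.$$

*Step 4. Parts (ii)-(iv).* For fixed $H$, the set $\{w:\psi_d(H,w)\le q(H)\}$ is symmetric, and it is convex by (5.8). By Anderson's (1955) inequality, a shift cannot increase its centered Gaussian probability. Let $d\to\infty$, using the absence of an atom at $q(H)$ and the equivalence of the shifted law. This proves (ii).

For (iii), Lemma 5.1 shows that the infimum $\eta$ of $2|P(hg)|$ over widest brackets is positive. Put $\Psi_\pm=\Psi(H,W\pm\sqrt2th)$. By (4.1),

$$\max(\Psi_+,\Psi_-)\ge\Psi(H,W)+t\eta .$$

The variables $\Psi_+$ and $\Psi_-$ have the same law, by evenness. They have variance at most 1, because this law is the limit of that of $\xi_k$ under the alternative. Since $E\Psi=0$, we get $E\Psi_+\ge t\eta-1$.

Let $x=(t\eta-1)/2$, which is positive for large $t$. We have $\alpha\Pr\{q(H)>x\}\le\Pr\{\Psi>x\}\le x^{-2}$, and $\Pr\{\Psi_+\le x\}\le x^{-2}$. So the limiting power is at least $1-(1+1/\alpha)x^{-2}$. This bound does not depend on the subsequence, which proves (iii).

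For (iv), apply Proposition 4.1(ii) to the one-sided supremum and to its image under interchange of the samples. The two have the same mean. Taking their maximum gives constants $a_k$ with

$$kD_n=a_k+\frac12\sum_{i=1}^{2k}(u-l)(X_i)+\Big|\sum_{i=1}^k[g(X_i)-g(X_{k+i})]\Big|+o_P(\sqrt k). \tag{5.9}$$

Thus $\Psi$ equals $H(u-l)/\sqrt2+\sqrt2|W(g)|$ plus a constant. The event $\Psi>q(H)$ becomes $|W(g)|>\sigma z_{\alpha/2}$, and (iv) follows from Step 3. ∎

**Proof of Proposition 4.3.** Put $a_j=a\prod_{i\ge j}(1+\gamma_i)^3$, with $a>0$ so small that $a_1<1$. Then $a_j\downarrow a$. Given $k_j$, let

$$t_j=\lfloor(1+\gamma_j)^2a_{j+1}k_j\rfloor .$$

Let $\mathcal V_j$ consist of the unions of at most $t_j$ intervals in $[0,a_j]$, each with rational endpoints and length at most $k_j^{-3}$. Let $\mathcal V=\bigcup_j\mathcal V_j$.

Choose $k_j\uparrow\infty$ inductively, so large that for each $k\in[k_j,(1+\gamma_j)k_j]$ we have $ak<t_j$, and the following hold together with probability at least $1-1/j$.

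(a) No two of the $2k$ observations are within $k_j^{-3}$ of each other.

(b) Each sample has at least $t_j$ points in $(0,a_j)$ and fewer than $t_j$ points in $[0,a_{j+1}]$.

(c) The distance between the two empirical measures over $\mathcal V_1\cup\dots\cup\mathcal V_{j-1}$ is less than $a$.

Here (a) follows from a union bound, and (b) from the law of large numbers, since $a_j=(1+\gamma_j)^3a_{j+1}$. For (c), the earlier classes form a fixed Vapnik-Cervonenkis class.

On this event, $\mathcal V_j$ contributes exactly $t_j$ to $kD_n$, and every other $\mathcal V_i$ contributes less. So $\Pr\{kD_n=t_j\}\to1$. A random relabeling has the same law, so the conditional probability that $kD(w^I)=t_j$ tends to one in probability. Hence $\Pr\{T_n=r_n(\alpha)\}\to1$ and $\phi_n\to\alpha$. Contiguity gives $\pi_k(h)\to\alpha$.

Finally, $[0,1_{[0,a]}]$ is shattered because $t_j\to\infty$. For each $j$, the classes before $\mathcal V_j$ are Glivenko-Cantelli and all the remaining sets lie in $[0,a_j]$, so $\lim D_n\le a_j$. Thus $c(P)=a\in(0,1)$. ∎
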